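# On the power of adaptivity when failure must be rare

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling turns an algorithm that tolerates an oblivious statistical adversary into one that tolerates the corresponding adaptive adversary. The known reductions add $\varepsilon$ to the failure probability and use $\mathrm{poly}(1/\varepsilon)$ samples, so they are inefficient for algorithms that must fail with negligible probability. We ask whether such guarantees survive adaptivity, and show that the answer depends on the noise model.

For additive and nasty noise they do. Subsampling from a polynomially larger sample preserves every failure probability, however small, up to a *factor* of $1\pm\varepsilon$. For subtractive and label noise they do not. We give a task on $O(\log(1/\delta))$-bit points for which failure probability $\delta$ takes $O(\log(1/\delta))$ samples against oblivious adversaries, while every algorithm needs $\Omega(1/\delta)$ samples against adaptive ones. Finally, we show that subsampling matches this lower bound up to polylogarithmic factors.

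## 1 Introduction

An adversary can tamper with data at two moments. An *oblivious* adversary alters the distribution $\mathcal D$ before any points are drawn. An *adaptive* adversary waits for the sample, inspects it, and then alters it. Blanc, Lange, Malik, and Tan [BLMT22] asked whether the second is really the stronger. They showed that it is not for statistical query (SQ) algorithms, nor for any algorithm under additive noise. The latter result uses the *subsampling filter*, which requests $M\gg n$ points and runs a given $n$-sample algorithm on $n$ random ones. Blanc and Valiant [BV25] then showed that this filter works in all the standard noise models.

The two results of [BLMT22] treat the failure probability $\delta$ very differently. Their SQ theorem pays $\log(1/\delta)$ in sample size. Their subsampling theorem, like that of [BV25], controls probabilities only up to an additive error, and so pays $\mathrm{poly}(1/\delta)$. Applied to an algorithm that fails with probability $2^{-\Omega(n)}$, these reductions need exponentially many samples to keep its guarantee.

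For a yes/no problem one can take a majority vote over many subsamples. A general search problem offers nothing to vote on, and corrupted data cannot be trusted to validate a candidate answer. This leads to the following question, in which $\mathcal X$ is the domain.

**Question 1.** *Fix a noise model. Suppose an $n$-sample algorithm solves a task with failure probability $\delta$ against oblivious adversaries. Do $\mathrm{poly}(n,\log|\mathcal X|,\log(1/\delta))$ samples suffice for failure probability $O(\delta)$ against adaptive adversaries?*

### 1.1 Our contributions

We answer Question 1 for additive, nasty, subtractive, and label noise. In this overview the corruption budget $\eta$ is a constant.

#### 1.1.1 Yes to Question 1 for additive and nasty noise

**Theorem 1** (Subsampling has small relative error; see Theorem 4). *Under additive or nasty noise, subsampling from $M=O(n^6\log^2|\mathcal X|/\varepsilon^4)$ points makes the worst-case failure probability of any $n$-sample algorithm against adaptive adversaries equal to $1\pm\varepsilon$ times its original worst-case failure probability against oblivious adversaries.*

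The sample size does not depend on $\delta$ at all, and the theorem applies to the expectation of any nonnegative loss. It implies that the filter's output distribution is bounded *pointwise* by $1+\varepsilon$ times a distribution that a randomized oblivious adversary can produce (Corollary 4.4).

The proof uses one special feature of these models, which we call *planting*: the oblivious adversary can put noticeable mass on any single point. In every reasonable noise model, the mass that can be planted determines the sample size at which this filter has small relative error, up to a polynomial (Theorem 4 and Proposition 4.6).

#### 1.1.2 No to Question 1 for subtractive and label noise

An adversary that only deletes points, or only changes labels, cannot plant. For these adversaries every reduction fails.

**Theorem 2** (An exponential separation; see Theorem 5). *Under subtractive or label noise, for every small $\delta$ there is a task with $\log|\mathcal X|=O(\log(1/\delta))$ for which failure probability $\delta$ is achievable with $O(\log(1/\delta))$ samples against oblivious adversaries, but requires $\Omega(1/\delta)$ samples against adaptive adversaries.*

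The lower bound is information-theoretic. It holds even if the oblivious adversary may corrupt 49% of the data and the adaptive one only 1%.

#### 1.1.3 The separation is as large as possible

**Theorem 3** (A matching upper bound; see Theorem 6). *Under subtractive or label noise, subsampling from $\widetilde O(n^5\log^2|\mathcal X|/\delta)$ points turns failure probability $\delta$ against oblivious adversaries into failure probability $2\delta$ against adaptive ones.*

The bound of [BV25] gives $1/\delta^4$ here. By Theorem 2, the exponent $1$ is optimal.

### 1.2 Other related work

**Equivalences and separations.** The closest work is [BV25], which obtains additive error $\varepsilon$ from $O(n^4\log^2|\mathcal X|/\varepsilon^4)$ samples, with no dependence on $|\mathcal X|$ for subtractive or binary label noise. Polynomial separations are known for Gaussian mean testing [CHLLN23] and support size estimation [BV25]. On infinite domains, adaptive additive noise can make a learnable class unlearnable [LBK25]. The gap in Theorem 2 is exponential in both the oblivious sample size and the length of a point.

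**Confidence in PAC learning.** Blanc, Huang, Malkin, and Servedio [BHMS25] met the $\mathrm{poly}(1/\delta)$ loss when converting learners for malicious noise into learners for nasty noise. They avoided it with an amplification procedure for PAC learning. The resulting learner outputs a randomized hypothesis, and they asked whether deterministic hypotheses can achieve the same parameters. Theorem 1 shows that they can, for every fixed noise rate (Corollary A.1).

**Techniques.** We use the single-query lemma of [BLMT22]. Lemma 2.1 is a variant of the mean value inequality of Clarke and Ledyaev [CL94]. Controlling a nonlinear function through a small net of its gradients is the approach of Chatterjee and Dembo [CD16], and our nets come from Maurey's sampling method [Pis81]. Lemma 4.3 follows the principle of Kim and Vu [KV00] that a polynomial with small expected derivatives is concentrated. Theorem 3 resembles results on subsampling sparse constraint satisfaction problems [FS02, BHHS11].

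### 1.3 Discussion and future work

**Why the stronger adversary is easier to neutralize.** An adaptive adversary can single out one sampled point and tailor all of its corruptions to that point. The filter selects the point with probability about $n/M$, which is small but not negligible. An oblivious adversary that can plant has a better version of this attack, since it can supply the point itself. Hence an algorithm that withstands planting is already protected. In particular, tolerating an inverse-polynomial amount of extra additive noise restores the positive answer in every reasonable model (Corollary 4.5).

**Future work.** We have not optimized the powers of $n$. The task in Theorem 2 was built for the separation, and it would be interesting to find a previously studied task that behaves the same way.

## 2 Preliminaries

The domain $\mathcal X$ is finite, with $|\mathcal X|\ge2$. We view distributions as vectors in $\mathbb R^{\mathcal X}$, and inequalities between vectors are coordinatewise. We write $\mathbf 1_x$ for the point mass at $x$, $\mathcal U(S)$ for the uniform distribution on a multiset $S$, and $g(Q)=\sum_x g(x)Q(x)$. Logarithms are natural.

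A *loss* is a function $A:\mathcal X^n\to[0,\infty)$. In the main example, $A(x_1,\dots,x_n)$ is the probability that an algorithm, on this input, gives an answer that is invalid for the true distribution. Define
$$P(Q)=\sum_{x\in\mathcal X^n}A(x)\,Q(x_1)\cdots Q(x_n).$$
When $Q$ is a distribution, $P(Q)$ is the expected loss on $n$ independent draws from $Q$. The polynomial $P$ is homogeneous of degree $n$ and has nonnegative coefficients. It is unchanged by symmetrizing $A$, so we assume $A$ is symmetric. We regard $\nabla P(Q)$ as the function $x\mapsto\partial_xP(Q)$.

Both upper bounds use the next lemma to pass from $P$ to linear functions.

**Lemma 2.1.** *Let $K$ be a nonempty compact convex set of distributions, $Q$ a distribution, $\theta\ge1$, and $\tau\ge0$. Suppose that for every $W\in\mathrm{conv}(K\cup\{Q\})$, the function $g=\nabla P(W)$ satisfies $g(Q)\le\theta\max_{R\in K}g(R)+\tau$. Then*
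$$P(Q)\le\theta^n\Big(\max_{R\in K}P(R)+\tau\Big).$$

*Proof.* We exchange $Q$ for members of $K$ in $J$ small steps. Set $W_0=Q$ and
$$W_j=\Big(1-\frac jJ\Big)Q+\frac\theta J\sum_{i\le j}R_i,$$
with the $R_i$ chosen as follows. If $w_j\in[1,\theta]$ is the total mass of $W_j$, then $W_j/w_j\in\mathrm{conv}(K\cup\{Q\})$. Let $R_{j+1}\in K$ maximize $g_j=\nabla P(W_j/w_j)$. By homogeneity and Taylor's theorem,
$$P(W_{j+1})-P(W_j)=\frac{w_j^{n-1}}J\big(\theta g_j(R_{j+1})-g_j(Q)\big)+O(J^{-2})\ge-\frac{\theta^{n}\tau}J-O(J^{-2}),$$
where the implied constant depends only on $P$ and $\theta$. Since $W_J/\theta\in K$, we have $P(W_J)\le\theta^n\max_KP$. Sum over $j$ and let $J\to\infty$. ∎

## 3 Adversarial noise models

Following [BLMT22], a cost function $\rho$ and a budget $\eta$ specify the allowed corruptions
$$K(\mathcal D)=\{\widehat{\mathcal D}:\rho(\mathcal D,\widehat{\mathcal D})\le\eta\}.$$
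The oblivious adversary supplies independent draws from a member of $K(\mathcal D)$. The adaptive adversary sees $S\sim\mathcal D^M$ and supplies a multiset $\widehat S$, of any size, with $\mathcal U(\widehat S)\in K(\mathcal U(S))$. The standard models, for $\eta\in(0,1)$, are as follows.

- **Additive noise** [Hub64]: $\widehat{\mathcal D}=(1-\eta)\mathcal D+\eta\mathcal E$ for some distribution $\mathcal E$.
- **Nasty noise** [BEK02]: $d_{\rm TV}(\mathcal D,\widehat{\mathcal D})\le\eta$.
- **Subtractive noise**: $(1-\eta)\widehat{\mathcal D}\le\mathcal D$.
- **Label noise**, also called agnostic noise: points are input–label pairs, $d_{\rm TV}(\mathcal D,\widehat{\mathcal D})\le\eta$, and the marginal on inputs is unchanged.

The subsampling filter returns $n$ independent draws from $\mathcal U(\widehat S)$. We therefore compare
$$\mathrm{Obl}=\max_{Q\in K(\mathcal D)}P(Q)\qquad\text{and}\qquad\mathrm{Ada}_M=\mathop{\mathbb E}_{S\sim\mathcal D^M}\Big[\max_{Q\in K(\mathcal U(S))}P(Q)\Big].$$
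In the terminology of [BLMT22], these are the Oblivious-Max of the algorithm and the Adaptive-Max of its subsampled version. We allow real probabilities, which can only help the adaptive adversary. The adversaries in our separation simply delete or relabel at most an $\eta$ fraction of the sample.

**Definition 3.1** (Reasonable models; after [BLMT22]). A model is *reasonable with locality $\ell\ge1$* if each $K(\mathcal D)$ is compact and contains $\mathcal D$, and the following hold for all $\mathcal D_1,\mathcal D_2$.

1. For $t\in[0,1]$, we have $tK(\mathcal D_1)+(1-t)K(\mathcal D_2)\subseteq K(t\mathcal D_1+(1-t)\mathcal D_2)$.
2. Each member of $K(\mathcal D_1)$ is within total variation distance $\ell\cdot d_{\rm TV}(\mathcal D_1,\mathcal D_2)$ of a member of $K(\mathcal D_2)$.

The first condition makes each $K(\mathcal D)$ convex. All four standard models are reasonable. Additive noise has $\ell=1$ because one can reuse $\mathcal E$. Nasty noise has $\ell=1$ because one can move the corruption along the segment toward $\mathcal D_2$.

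**Definition 3.2** (Planting). For $\kappa\in(0,1]$, a model is *$\kappa$-planting at $\mathcal D$* if for every $x\in\mathcal X$ there is $R_x\in K(\mathcal D)$ with $R_x\ge\kappa\mathbf 1_x$.

Additive and nasty noise are $\eta$-planting at every distribution.

Write $h_g(\mathcal D)=\max_{Q\in K(\mathcal D)}g(Q)$.

**Fact 3.3** (The single-query lemma of [BLMT22]). *In a reasonable model with locality $\ell$, every $g\ge0$ and $t>0$ satisfy*
$$\Pr_{S\sim\mathcal D^M}\big[h_g(\mathcal U(S))>h_g(\mathcal D)+t\|g\|_\infty\big]\le\exp(-2t^2M/\ell^2).$$

Indeed, the first condition makes $h_g$ concave, so $\mathbb E\,h_g(\mathcal U(S))\le h_g(\mathcal D)$. By the second, changing one point of $S$ moves $h_g(\mathcal U(S))$ by at most $\ell\|g\|_\infty/M$. McDiarmid's inequality gives the claim.

## 4 Proof of Theorem 1: Planting gives small relative error

**Theorem 4** (Formal version of Theorem 1). *There is an absolute constant $C$ such that the following holds. Consider a reasonable model with locality $\ell$ that is $\kappa$-planting at $\mathcal D$. Let $\varepsilon\in(0,1]$ and*
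$$M\ge\frac{C\ell^2n^6\log^2|\mathcal X|}{\kappa^6\varepsilon^4}.$$
*Then every loss $A:\mathcal X^n\to[0,\infty)$ satisfies $\mathrm{Ada}_M\le(1+\varepsilon)\,\mathrm{Obl}$. For additive and nasty noise, with $\ell=1$ and $\kappa=\eta$, it also satisfies $\mathrm{Ada}_M\ge(1-\varepsilon)\,\mathrm{Obl}$.*

**Proof overview.** We apply Fact 3.3 to a net of gradients and then invoke Lemma 2.1. The difficulty is that $\mathrm{Obl}$ may be exponentially smaller than $\max A$, and the net must be accurate at the smaller scale. Planting resolves this. A large derivative of $P$ identifies points that the oblivious adversary could profitably plant, so every derivative is bounded in terms of the best value an adversary can reach.

Set $L=en/\kappa$ and $\alpha=\varepsilon/9$. Let $q$ be the least even integer with $q\ge\log|\mathcal X|$, and let
$$k=\big\lceil(8e)^2L^4q/\alpha^2\big\rceil.$$
For a fixed sample $S$, define
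$$H=\mathrm{conv}\big(K(\mathcal D)\cup K(\mathcal U(S))\big),\qquad\Lambda=\max_{W\in H}P(W).$$

### 4.1 A net for the gradients

**Lemma 4.1.** *For all $W\in H$, $j\geq 1$, and $x_1,\dots,x_j\in\mathcal X$, we have $0\le\partial_{x_1}\cdots\partial_{x_j}P(W)\le L^j\Lambda$.*

*Proof.* The polynomial $(t_1,\dots,t_j)\mapsto P(W+\sum_it_i\mathbf 1_{x_i})$ has nonnegative coefficients, and the derivative in question is its coefficient of $t_1\cdots t_j$. Setting every $t_i=\kappa/n$ gives
$$\Big(\frac\kappa n\Big)^j\partial_{x_1}\cdots\partial_{x_j}P(W)\le P\Big(W+\frac\kappa n\sum_i\mathbf 1_{x_i}\Big)\le P\Big(W+\frac1n\sum_iR_{x_i}\Big).$$
The last argument is $1+j/n$ times a member of $H$. So the right side is at most $(1+j/n)^n\Lambda\le e^j\Lambda$. ∎

For $G:\mathcal X^j\to\mathbb R$ and $\Delta\in\mathbb R^{\mathcal X}$, write $G[\Delta]=\sum_yG(y)\Delta(y_1)\cdots\Delta(y_j)$. For a random variable $Z$, write $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$.

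**Lemma 4.2.** *Let $W$ be a distribution, $T\sim W^k$, and $\Delta=\mathcal U(T)-W$. Every $G:\mathcal X^j\to\mathbb R$ satisfies*
$$\|G[\Delta]\|_q\le(16jq/k)^{j/2}\,\|G\|_\infty.$$

*Proof.* Assume $\|G\|_\infty=1$ and put $t=jq$. Write $\Delta=\frac1k\sum_i\xi_i$, where the vectors $\xi_i=\mathbf 1_{T_i}-W$ are independent, have mean zero, and have $\ell_1$ norm at most $2$. Then $G[\Delta]^q$ is the average, over $(i_1,\dots,i_t)\in[k]^t$, of
$$\langle G^{\otimes q},\xi_{i_1}\otimes\cdots\otimes\xi_{i_t}\rangle.$$
Each term has magnitude at most $2^t$, and has mean zero if some index occurs exactly once.

If no index occurs exactly once, then at least $t/2$ positions repeat an earlier index. For a uniformly random tuple, a union bound over sets of $t/2$ positions bounds the probability of this by $2^t(t/k)^{t/2}$. Hence $\mathbb E\,G[\Delta]^q\le(16t/k)^{t/2}$. ∎

For $T\in\mathcal X^k$, let $g_T=\nabla P(\mathcal U(T))$. This family of functions does not depend on $S$.

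**Lemma 4.3.** *For every $W\in H$ there is $T\in\mathcal X^k$ with $\|g_T-\nabla P(W)\|_\infty\le\alpha\Lambda$.*

*Proof.* Draw $T\sim W^k$ and let $\Delta=\mathcal U(T)-W$. Expanding $\partial_xP$ around $W$ gives
$$Z_x:=g_T(x)-\partial_xP(W)=\sum_{j=1}^{n-1}\frac{G_{x,j}[\Delta]}{j!},\qquad G_{x,j}(y)=\partial_x\partial_{y_1}\cdots\partial_{y_j}P(W).$$
Lemma 4.1 gives $\|G_{x,j}\|_\infty\le L^{j+1}\Lambda$. Apply Lemma 4.2, together with $j^{j/2}\le j!$ and $4L\sqrt{q/k}\le1/2$:
$$\|Z_x\|_q\le L\Lambda\sum_{j\ge1}\big(4L\sqrt{q/k}\big)^j\le8L^2\Lambda\sqrt{q/k}\le\frac{\alpha\Lambda}e.$$
Therefore $\mathbb E\max_x|Z_x|\le|\mathcal X|^{1/q}\alpha\Lambda/e\le\alpha\Lambda$, and some $T$ achieves this bound. ∎

### 4.2 Proof of Theorem 4

**The upper bound.** Call $S$ *good* if
$$h_{g_T}(\mathcal U(S))\le h_{g_T}(\mathcal D)+\frac\alpha{2L}\|g_T\|_\infty\qquad\text{for all }T\in\mathcal X^k.$$
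By Fact 3.3, the probability that $S$ is not good is at most $|\mathcal X|^k\exp(-\alpha^2M/(2\ell^2L^2))$. This is at most $\varepsilon\kappa^n/2$ whenever
$$M\ge\frac{2\ell^2L^2}{\alpha^2}\Big(k\log|\mathcal X|+n\log\frac1\kappa+\log\frac2\varepsilon\Big),$$
which holds if $C$ is large enough.

Suppose $S$ is good, and let $Q\in H$ attain $\Lambda$. Given $W\in H$, put $g=\nabla P(W)$ and take $T$ from Lemma 4.3. By Lemma 4.1, $\|g_T\|_\infty\le(L+\alpha)\Lambda\le2L\Lambda$. Consequently
$$\begin{aligned}g(Q)&\le\max\{h_{g_T}(\mathcal D),\,h_{g_T}(\mathcal U(S))\}+\alpha\Lambda\\&\le h_{g_T}(\mathcal D)+2\alpha\Lambda\\&\le h_g(\mathcal D)+3\alpha\Lambda.\end{aligned}$$
Lemma 2.1, with $K=K(\mathcal D)$ and $\theta=1$, now gives $\Lambda\le\mathrm{Obl}+3\alpha\Lambda$. Thus
$$\max_{Q'\in K(\mathcal U(S))}P(Q')\le\Lambda\le\frac{\mathrm{Obl}}{1-\varepsilon/3}\le\Big(1+\frac\varepsilon2\Big)\mathrm{Obl}.$$

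For the other samples, note that every distribution $Q$ satisfies $\kappa Q\le\sum_xQ(x)R_x\in K(\mathcal D)$. Hence
$$P(Q)\le\kappa^{-n}\,\mathrm{Obl}.\tag{1}$$
Samples that are not good therefore contribute at most $(\varepsilon/2)\,\mathrm{Obl}$ to $\mathrm{Ada}_M$, which proves the upper bound.

**The lower bound.** Let $\widehat{\mathcal D}$ attain $\mathrm{Obl}$, and write $U=\mathcal U(S)$. For nasty noise, an optimal coupling gives a Markov kernel $\pi$ with $\pi\mathcal D=\widehat{\mathcal D}$ that moves each $x$ with probability $r(x)$, where $r(\mathcal D)\le\eta$. Put $s=\eta/\max\{\eta,r(U)\}$. Then $s\,\pi U+(1-s)U\in K(U)$, so
$$\mathrm{Ada}_M\ge\mathbb E[s^nP(\pi U)],\qquad\text{where}\qquad s^n\ge1-\frac n\eta(r(U)-\eta)_+.$$
Expand $P(\pi U)$ as an average over $n$-tuples of positions in $S$, and discard the tuples with a repeated position. Each remaining term has expectation $P(\widehat{\mathcal D})$. Given the points in its $n$ positions, the conditional expectation of $(r(U)-\eta)_+$ is at most $n/M+1/\sqrt M$. Therefore
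$$\mathrm{Ada}_M\ge\Big(1-\frac{n^2}M\Big)\Big(1-\frac{n^2}{\eta M}-\frac n{\eta\sqrt M}\Big)\mathrm{Obl}\ge(1-\varepsilon)\,\mathrm{Obl}.$$
For additive noise the same argument applies with $\pi U=(1-\eta)U+\eta\mathcal E$ and $s=1$. ∎

### 4.3 Consequences and a converse

**Corollary 4.4** (Pointwise simulation). *Under the hypotheses of Theorem 4, let $\mu$ be the law of the filter's output under any adaptive strategy. There is a mixture $\nu$ of the distributions $\{Q^n:Q\in K(\mathcal D)\}$ with $\mu\le(1+\varepsilon)\nu$.*

*Proof.* The vectors lying below $(1+\varepsilon)\nu$ for some such $\nu$ form a closed, convex, downward closed set. If $\mu$ were outside it, some linear functional $A$ would be larger at $\mu$ than its supremum over the set. Downward closure forces $A\ge0$. This loss would contradict Theorem 4. ∎

**Corollary 4.5.** *In any reasonable model with locality $\ell$, for $\gamma,\varepsilon\in(0,1]$ and $M\ge C\ell^2n^6\log^2|\mathcal X|/(\gamma^6\varepsilon^4)$,*
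$$\mathrm{Ada}_M\le(1+\varepsilon)\max_{Q\in K(\mathcal D),\ \mathcal E}P\big((1-\gamma)Q+\gamma\mathcal E\big),$$
*where $\mathcal E$ ranges over all distributions.*

*Proof.* The model $\mathcal D\mapsto\{(1-\gamma)Q+\gamma\mathcal E:Q\in K(\mathcal D)\}$ contains the original one, is reasonable with locality $\ell$, and is $\gamma$-planting. Apply Theorem 4 to it. ∎

The polynomial dependence on $1/\kappa$ is necessary for this filter in every reasonable model.

**Proposition 4.6.** *If a reasonable model with locality $\ell$ fails to be $\kappa$-planting at some distribution, then for some distribution and some loss with $n=2$, we have $\mathrm{Ada}_M\ge\mathrm{Obl}/(4\ell\kappa M)>0$.*

*Proof.* Choose $\mathcal D_0$ and $x$ with $Q(x)<\kappa$ for all $Q\in K(\mathcal D_0)$. Let $\mathcal D=(1-\kappa/\ell)\mathcal D_0+(\kappa/\ell)\mathbf 1_x$ and $P(Q)=Q(x)^2$. By locality, $0<\mathrm{Obl}\le4\kappa^2$. On the other hand,
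$$\mathrm{Ada}_M\ge\mathbb E\big[\mathcal U(S)(x)^2\big]\ge\frac{\mathcal D(x)}M\ge\frac\kappa{\ell M}.\qquad∎$$

## 5 Proof of Theorem 2: Lower bounds for subtractive and label noise

A *task* is a class of distributions, together with a set of valid outputs for each of them. An algorithm's failure probability is its largest probability of an invalid output, over the class and over adversaries.

**Theorem 5** (Formal version of Theorem 2). *Fix $\eta,\eta'\in(0,1/2)$. For every sufficiently small $\delta$, there is a task with $|\mathcal X|\le16/\delta^3$ such that the following hold under both subtractive and label noise.*

1. *An algorithm with $O_{\eta,\eta'}(\log(1/\delta))$ samples has failure probability at most $\delta$ against oblivious adversaries with budget $\eta'$.*
2. *For $1\le m\le1/\delta$, every $m$-sample algorithm has failure probability at least $1/(10m)$ against adaptive adversaries with budget $\eta$.*

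**Proof overview.** The points are vertices of a hidden dense graph. The goal is to output genuine points whose labels are mostly correct in the neighborhood of each of them. An oblivious adversary can spoil very few neighborhoods, so a random sample almost never contains a vertex whose neighborhood is spoiled. An adaptive adversary spoils the neighborhood of one sampled vertex, and the algorithm cannot tell which.

**The task.** Let $V=\mathbb F_2^d$, $N=2^d\ge64$, and $p=\eta/2$. An instance consists of three functions $f,\sigma,c:V\to\{0,1\}$. Distinct vertices $u,v$ are *neighbors* if $f(u+v)=1$. Vertex $u$ has input $x_u=(u,f(u),\sigma(u))$ and label $c(u)$. The bit $\sigma(u)$ makes inputs hard to forge.

The distribution $\mathcal D$ is uniform on $\{(x_u,c(u)):u\in V\}$. It determines the instance, and $|\mathcal X|=8N$. The class consists of the instances with
$$\Big|\mathop{\mathbb E}_{u\in V}\big[(f(u)-p)(-1)^{\langle\xi,u\rangle}\big]\Big|\le N^{-1/4}\qquad\text{for all }\xi\in V.\tag{2}$$
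An output is *valid* if it has the form $\{(x_u,y_u):u\in T\}$ for a nonempty $T\subseteq V$, and every $u\in T$ has strictly more neighbors $v\in T$ with $y_v=c(v)$ than with $y_v\ne c(v)$.

**Lemma 5.1.** *Let $a=p(1-2\eta')$. Against either oblivious adversary with budget $\eta'$, the algorithm that outputs its $n$ samples fails with probability at most*
$$\frac{n^2}N+\frac{32n}{a^2\sqrt N}+n\,e^{-(n-1)a^2/8}.$$

*Proof.* In both models, $\widehat{\mathcal D}$ is supported on genuine inputs and gives each vertex probability at most $2/N$. So the sampled vertices are distinct except with probability $n^2/N$. Define
$$w(v)=N\big(\widehat{\mathcal D}(x_v,c(v))-\widehat{\mathcal D}(x_v,1-c(v))\big),\qquad\mu(u)=\mathop{\mathbb E}_{v\in V}[f(u+v)w(v)].$$
Then $|w|\le2$ and $p\,\mathbb Ew\ge a$. The function $\mu-p\,\mathbb Ew$ is the convolution of $f-p$ with $w$. By Parseval's identity and (2), its mean square is at most $4/\sqrt N$. By Chebyshev's inequality, a vertex $u$ drawn according to $\widehat{\mathcal D}$ has $\mu(u)<a/2$ with probability at most $32/(a^2\sqrt N)$.

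Condition on the $i$th sampled vertex being $u$, where $\mu(u)\ge a/2$. Give each other sample $(x_v,y)$ the score $f(u+v)$ if $y=c(v)$, and $-f(u+v)$ otherwise. These scores are independent, lie in $[-1,1]$, and have mean $\mu(u)$. By Hoeffding's inequality, their sum is positive except with probability $e^{-(n-1)a^2/8}$. A union bound over $i$ finishes the proof. ∎

**Lemma 5.2.** *If $1\le m^3\le N$, every $m$-sample algorithm has failure probability at least $1/(10m)$ against either adaptive adversary with budget $\eta$.*

*Proof.* Choose all values of $f,\sigma,c$ independently, with $f(u)\sim\mathrm{Bernoulli}(p)$ and the others uniform. We enforce (2) at the end.

Let $u_1,\dots,u_m$ be the sampled vertices. With probability at least $1-\binom m2(m+1)/N\ge1/2$,
$$u_i+u_j\notin\{0,u_1,\dots,u_m\}\qquad\text{for all }i\ne j.$$
Condition on such vertices, on the values $f(u_i)$, and on the algorithm's coins. For each fixed $i$, the set
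$$\Gamma_i=\{j\ne i:f(u_i+u_j)=1\}$$
still contains each $j\neq i$ independently with probability $p$. By Markov's inequality, $|\Gamma_i|\le\eta m$ with probability at least $1/2$. We show that in both models the conditional failure probability is at least $1/(4m)$. We may assume that the output is nonempty.

*Subtractive noise.* The adversary picks $I\in[m]$ uniformly. If $|\Gamma_I|\le\eta m$, it deletes the points indexed by $\Gamma_I$, and otherwise it does nothing.

Condition on $\Gamma_I=\Gamma$, where $|\Gamma|\le\eta m$, and on the values of $\sigma$ and $c$ at the surviving vertices. This fixes the algorithm's input and output. The index $I$ is now uniform on $[m]\setminus\Gamma$, because
$$\Pr[\Gamma_i=\Gamma]=p^{|\Gamma|}(1-p)^{m-1-|\Gamma|}\qquad\text{for every }i\notin\Gamma.$$
If the output names a vertex $v$ that is not a survivor, then $\sigma(v)$ is still uniform, and the output is invalid with probability at least $1/2$. Otherwise it names only survivors, including some $u_i$. With probability at least $1/m$ we have $I=i$, and then $u_i$ has no neighbor in the output. The failure probability is thus at least $\frac12\min\{\frac12,\frac1m\}\ge\frac1{4m}$.

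*Label noise.* The adversary picks $I\in\{0,1,\dots,m\}$ uniformly. If $I\ge1$ and $|\Gamma_I|\le\eta m$, it flips the labels indexed by $\Gamma_I$, and otherwise it does nothing.

The observed labels are uniform and independent of $(I,f,\sigma)$. Condition on them and on the values $\sigma(u_j)$, which fixes the output. If it names an unsampled vertex, it is invalid with probability at least $1/2$. Otherwise it names only sampled vertices, including some $u_i$. For any $f$ with $|\Gamma_i|\le\eta m$, the cases $I=0$ and $I=i$ assign opposite true labels to every sampled neighbor of $u_i$. The output is invalid in at least one of these two cases. The failure probability is thus at least $\frac1{2(m+1)}\ge\frac1{4m}$.

In both models, the unconditional failure probability is at least $1/(8m)$. By Hoeffding's inequality, (2) fails with probability at most $2Ne^{-2\sqrt N}\le1/(40N)$, using $N\ge64$. Hence some instance satisfying (2) has failure probability at least $\frac1{8m}-\frac1{40m}=\frac1{10m}$. ∎

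**Setting of parameters.** Let $N$ be the least power of two that is at least $\delta^{-3}$, and let $n=1+\lceil16a^{-2}\log(1/\delta)\rceil$. The bound in Lemma 5.1 is at most $n^2\delta^3+32na^{-2}\delta^{3/2}+n\delta^2$, which is below $\delta$ when $\delta$ is small. Lemma 5.2 applies to every $m\le1/\delta$. This proves Theorem 5.

## 6 Proof of Theorem 3: Subsampling matches the lower bound

**Theorem 6** (Formal version of Theorem 3). *Under subtractive or label noise with budget $\eta\in(0,1)$, every $\mathcal D$, loss $A:\mathcal X^n\to[0,1]$, $\varepsilon\in(0,1]$, and $M\ge2$ satisfy*
$$\mathrm{Ada}_M\le(1+\varepsilon)\,\mathrm{Obl}+O_\eta\Big(\frac{n^5\log^2|\mathcal X|\,\log M}{\varepsilon^3M}\Big).$$

**Proof overview.** We again apply Lemma 2.1, but a single net of gradients is now too wasteful. We treat each level set separately. Describing the level set at height $s$ takes about $1/s$ bits, which costs a sampling error of about $1/(sM)$. Integrating over $s$ gives $(\log M)/M$.

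Let $\mathcal G$ be the set of normalized gradients
$$g(x)=\tfrac1n\partial_xP(W)=\mathop{\mathbb E}_{y\sim W^{n-1}}[A(x,y)]\in[0,1],$$
as $W$ ranges over all distributions. For every $g:\mathcal X\to[0,1]$ and every distribution $R$, linear programming duality gives
$$h_g(R)=\min_{\lambda\in[0,1]}\big\{a\lambda+b\,\psi_{g,\lambda}(R)\big\},\tag{3}$$
with the following notation.

- For subtractive noise, $(a,b)=(1,\frac1{1-\eta})$, $g^\star=g$, and $\psi_{g,\lambda}=(g-\lambda)_+$.
- For label noise, $(a,b)=(\eta,1)$, $g^\star(x,y)=\max_{y'}g(x,y')$, and $\psi_{g,\lambda}=\max\{g,g^\star-\lambda\}$.

Put $c_\eta=1/(\eta(1-\eta))$. In both models,
$$b\,g^\star(\mathcal D)\le c_\eta\,h_g(\mathcal D).\tag{4}$$
For subtractive noise this holds because the adversary may do nothing. For label noise it holds because the adversary may give each point its best label with probability $\eta$.

Set $\beta=\varepsilon/(100c_\eta n)$.

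**Lemma 6.1.** *There is $B=O(n\log^2|\mathcal X|/\beta^2)$ with the following property. For each $s\in(0,1]$ there is a family $\mathcal F_s$ of at most $e^{B/s}$ subsets of $\mathcal X$ such that, for all $g\in\mathcal G$ and $\lambda\in[0,1]$, some $F\in\mathcal F_s$ satisfies*
$$\{\psi_{g,\lambda}>s\}\subseteq F\subseteq\{\psi_{g,\lambda}+4\beta g^\star>(1-6\beta)s\}.$$

*Proof.* Let $g$ come from $W$. Let $\tilde g$ be the average of $A(\cdot,y)$ over $r=\lceil3\log(4|\mathcal X|)/(\beta^2s)\rceil$ independent draws $y\sim W^{n-1}$. By Bernstein's inequality, for each $x$,
$$\Pr\big[|\tilde g(x)-g(x)|>\beta(g(x)+s)\big]\le2e^{-r\beta^2s/3}\le\frac1{2|\mathcal X|}.$$
So some outcome has $|\tilde g-g|\le\beta(g+s)$ everywhere. Round $\lambda$ down to a multiple $\tilde\lambda$ of $\beta s$. In both models,
$$|\psi_{\tilde g,\tilde\lambda}-\psi_{g,\lambda}|\le\beta(g^\star+2s),\qquad|\tilde g^\star-g^\star|\le\beta(g^\star+s).$$
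Since $\beta\le1/2$, the second inequality gives $g^\star\le2\tilde g^\star+s$ and $2\tilde g^\star\le3g^\star+s$. Hence $\phi=\psi_{\tilde g,\tilde\lambda}+2\beta\tilde g^\star+3\beta s$ satisfies
$$\psi_{g,\lambda}\le\phi\le\psi_{g,\lambda}+4\beta g^\star+6\beta s.$$
Take $F=\{\phi>s\}$. This set is determined by the $r$ tuples and $\tilde\lambda$, so there are at most $|\mathcal X|^{(n-1)r}(1+1/(\beta s))\le e^{B/s}$ possibilities. ∎

*Proof of Theorem 6.* Write $U=\mathcal U(S)$. For a fixed set $F$, the inequality $e^\beta-1\le\beta(1+\beta)$ gives $\mathbb E\,e^{\beta MU(F)}\le e^{\beta(1+\beta)M\mathcal D(F)}$. By Markov's inequality and a union bound, with probability at least $1-1/M$,
$$U(F)\le(1+\beta)\mathcal D(F)+\frac{B/s+2\log M}{\beta M}\quad\text{for all }s\in\{\tfrac1M,\tfrac2M,\dots,1\},\ F\in\mathcal F_s.\tag{5}$$
Assume (5) and fix $g\in\mathcal G$. Let $\lambda$ attain the minimum in (3) for $R=\mathcal D$. Put $\psi=\psi_{g,\lambda}$ and $\Psi=(\psi+4\beta g^\star)/(1-6\beta)$. Since $0\le\psi\le1$ and $\Psi\geq 0$,
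$$\psi(U)\le\frac1M+\frac1M\sum_{j=1}^MU(\psi>j/M),\qquad\frac1M\sum_{j=1}^M\mathcal D(\Psi>j/M)\le\Psi(\mathcal D).$$
Lemma 6.1 and (5) compare these sums term by term, giving
$$\psi(U)\le(1+\beta)\Psi(\mathcal D)+\tau_0,\qquad\tau_0=\frac1M+\frac{B(1+\log M)+2\log M}{\beta M}.$$
Now use the same $\lambda$ in (3) for $R=U$, and apply (4):
$$h_g(U)\le\frac{1+\beta}{1-6\beta}(1+4\beta c_\eta)\,h_g(\mathcal D)+b\tau_0\le e^{\varepsilon/(2n)}h_g(\mathcal D)+b\tau_0.$$
This holds for every $g\in\mathcal G$. So Lemma 2.1 applies to every $Q\in K(U)$, with $\theta=e^{\varepsilon/(2n)}$ and $\tau=nb\tau_0$. It gives
$$P(Q)\le(1+\varepsilon)(\mathrm{Obl}+nb\tau_0).$$
Samples violating (5) contribute at most $1/M$ to $\mathrm{Ada}_M$. Substituting the values of $B$ and $\beta$ completes the proof. ∎

## A Technical remarks

**Variable budgets.** Nasty noise is often defined so that the number of changed points has marginal distribution $\mathrm{Bin}(M,\eta)$. The upper bound of Theorem 4 holds for this version with $1+O(\varepsilon)$ in place of $1+\varepsilon$.

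To see this, put $\gamma=\varepsilon\eta/n$. If $d_{\rm TV}(\mathcal D,Q)\le\eta+\gamma$, then $(\eta Q+\gamma\mathcal D)/(\eta+\gamma)\in K(\mathcal D)$. So raising the oblivious budget by $\gamma$ multiplies $\mathrm{Obl}$ by at most $(1+\gamma/\eta)^n\le e^\varepsilon$. The adaptive adversary changes more than $(\eta+\gamma)M$ points with probability at most $e^{-2\gamma^2M}\le\varepsilon\eta^n$. Use (1) on that event, and Theorem 4 with budget $\eta+\gamma$ on its complement. The expected loss is at most $((1+\varepsilon)e^\varepsilon+\varepsilon)\,\mathrm{Obl}$.

**From malicious to nasty noise without changing the hypothesis.** In $\eta$-rate malicious noise, each example is independently handed to the adversary with probability $\eta$.

**Corollary A.1.** *Suppose an $n$-sample algorithm learns a class of Boolean functions on $\{0,1\}^d$, under every input distribution and $\eta$-rate malicious noise, to error $\alpha$ with failure probability $\delta$. Then its subsampled version, given $\mathrm{poly}(n,d,1/\eta)$ examples with $\eta$-rate nasty noise, learns the class to error $(1-\eta)\alpha+\eta$ with failure probability at most $1.01\delta$.*

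*Proof.* The first step is from [BHMS25]. Let $\mathcal D$ be the clean labeled distribution, and suppose $d_{\rm TV}(\mathcal D,\widehat{\mathcal D})\le\eta$. Normalizing $\min\{\mathcal D,\widehat{\mathcal D}\}$ gives a correctly labeled distribution $\mathcal D'$ such that $(1-\eta)\mathcal D'$ lies below both $\mathcal D$ and $\widehat{\mathcal D}$. Draws from $\widehat{\mathcal D}$ are therefore draws from $\mathcal D'$ with malicious noise. With probability at least $1-\delta$, the hypothesis has error at most $\alpha$ on $\mathcal D'$, and hence at most $(1-\eta)\alpha+\eta$ on $\mathcal D$. Now apply Theorem 4, or its variable-budget version, with a small constant $\varepsilon$. ∎

The new learner returns the original learner's hypothesis. A deterministic hypothesis therefore stays deterministic, and a proper learner stays proper.
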